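\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sv}{\operatorname{sv}}
\newcommand{\MMD}{D_{\mathrm{MMD}}}
\newcommand{\eps}{\varepsilon}

\title{Critical Regularization for Estimating Dependency\\ using the Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The dependency of a classifier on a sensitive feature can be measured by an $f$-divergence. Fukuchi and Sakuma estimate it by fitting nonnegative sample weights that minimize a maximum mean discrepancy (MMD), with an optional regularizer, and reading these weights as a probability ratio. We ask how weak the regularizer may be, and give necessary and sufficient conditions for a sensitive feature in $[0,1]^d$. Let $\lambda_n=o(n)$ be a ridge added to the Gram matrix. For a Mat\'ern kernel of smoothness $\nu$, the weights converge to the ratio if and only if $\lambda_n n^{2\nu/d}\to\infty$. This is one case of an exact criterion for all Gaussian scale mixtures whose mixing measure has a doubling tail. For the Gaussian kernel, the weights converge if and only if $\log(1/\lambda_n)=o(n^{1/(2d)}\log n)$. Beyond this scale, the few samples nearest to a corner of the cube force almost all weights to vanish, and even a perfectly fair classifier receives the largest possible dependency. For both kernels we also determine exactly how fast the coefficient of the MMD in the fairness constraint may grow.
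\end{abstract}

\section{Introduction}
When a classifier $f$ screens loan or job applications, one may require that its output depend only weakly on a sensitive feature $V$, called the \emph{viewpoint}. The dependency is a property of an unknown distribution, so it has to be estimated before it can be restricted. For a continuous viewpoint, such as age or place of residence, this is a nonparametric problem.

Fukuchi and Sakuma~\cite{fs} proposed one procedure for all $f$-divergences. It assigns a weight $r_i\ge0$ to each sample so that the weighted joint distribution of $(V,f(X))$ is close, in maximum mean discrepancy (MMD), to the product of its marginals. The divergence with generator $\phi$ is then estimated by $\frac1n\sum_i\phi(r_i)$. They remark that a regularizer can be added for consistency. Their guarantee, however, is an upper bound on the dependency that holds for arbitrary weights, so it does not say how much regularization is needed. Their fairness constraint raises the same question, because the coefficient of its MMD term is only required to be large enough.

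An estimate that is too large keeps the upper bound valid, but it causes fair classifiers to be rejected. We therefore determine the point at which the weights stop estimating the probability ratio, and what happens to the estimated dependency past that point.

\noindent{\bfseries Our contributions.}

First, we treat kernels that are mixtures of Gaussians. The components narrower than the sample spacing act as an additional ridge. We show that consistency requires the total ridge to be asymptotically unchanged when the spacing is rescaled by a constant. Otherwise a fixed fraction of the weights is wrong, and every strictly convex smooth divergence is overestimated by a fixed amount. Under a doubling condition the requirement is also sufficient (Theorem~\ref{thm:main}). This gives the threshold $n^{-2\nu/d}$ for Mat\'ern kernels, with no logarithmic gap.

Second, we show that the Gaussian kernel fails for a different reason, and we find its threshold, again with no logarithmic gap (Theorem~\ref{thm:gauss}). The ridge may be smaller than every power of $n$. Once $\log(1/\lambda_n)$ reaches the order $n^{1/(2d)}\log n$, an event involving a bounded number of samples is enough to destroy the estimate on the whole domain.

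Third, we obtain the corresponding thresholds for the fairness constraint of~\cite{fs} (Theorem~\ref{thm:constraint}).

\section{Related Works}
Fitting weights by minimizing the MMD is the kernel mean matching of Huang et al.~\cite{huang}. Yu and Szepesv\'ari~\cite{yu} bound the error of the resulting weighted averages, which can be small even when the individual weights are wrong. The divergence estimators of Nguyen et al.~\cite{nwj} and Ruderman et al.~\cite{ruderman} are regularized forms of the same program.

Sufficient conditions for the convergence of the weights themselves are known when the sign constraint is dropped. Kanamori et al.~\cite{kanamori} give rates for a ratio that belongs to the reproducing kernel Hilbert space (RKHS). In our normalization, their theorem for the Gaussian kernel requires $\lambda_n\gtrsim n^\delta$ for some $\delta>0$. Hirshberg and Wager~\cite{hw} and Hirshberg et al.~\cite{hmz} give finite-sample bounds, and obtain convergence in empirical mean square for constant $\lambda_n$ without smoothness of the ratio. Concentration of the empirical covariance operator reaches smaller ridges in related linear problems, at the cost of a logarithmic oversampling factor~\cite{bach,bs}. We know of no published matching necessary condition for the weights.

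The idea that a spectral tail acts as a ridge comes from work on benign overfitting~\cite{bllt,bs}, and interpolation of noisy data with Sobolev kernels is known to be inconsistent in fixed dimension~\cite{rz,buchholz}. Those results concern the risk of a linear estimator. Here the active constraints depend on the data, and a large squared error would not suffice, since a few large weights need not change the divergence. Our lower bound handles both points by comparing the spectrum of the Gram matrix with that of a random block-diagonal part. Its eigenvalue upper bounds use approximation, as in Belkin~\cite{belkin}.

Positive weights on random nodes are also studied in quadrature~\cite{hol,mn,nsu}, where the aim is a small integration error. We borrow two constructions from numerical analysis: local polynomial reproduction on cubes adapted to the sample, following Krieg and Sonnleitner~\cite{ks}, and least-squares weights, as in Migliorati and Nobile~\cite{mn}. The exponent $1/(2d)$ reflects the known quadratic oversampling for stable polynomial approximation from uniformly spread points~\cite{cdl,aps}.

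\section{Problem Formulation}
Fix a classifier $f$ with values in a finite set $\mathcal Y$, $|\mathcal Y|\ge2$. We observe iid copies $(V_i,f(X_i))$, $i\le n$, of $(V,f(X))$. Put $q_y(v)=\Pr(f(X)=y\mid V=v)$ and $\pi_y=\E q_y(V)$.

\begin{assumption}\label{asm}
$V$ has a density on $[0,1]^d$ that is bounded above and away from zero. Each $q_y$ is continuous and at least $q_0>0$.
\end{assumption}

We impose Assumption~\ref{asm} throughout. It includes classifiers whose output is independent of $V$.

\subsection{Dependency Measures}
The probability ratio is $r^*(v,y)=\pi_y/q_y(v)\in[q_0,1/q_0]$. For a convex $\phi\colon(0,\infty)\to[0,\infty)$ with $\phi(1)=0$, the dependency and its estimate from weights $r\in[0,\infty)^n$ are
\[
D_\phi(f)=\E\,\phi\big(r^*(V,f(X))\big),\qquad D_{\phi,n}(r)=\frac1n\sum_{i}\phi(r_i).
\]
Here $\phi(0)=\lim_{u\to0}\phi(u)$ may be infinite. The largest value of the divergence over all pairs of distributions is $\phi_{\max}=\phi(0)+\lim_{u\to\infty}\phi(u)/u$. We call $\phi$ \emph{regular} if it is strictly convex and continuously differentiable. The generators $(\sqrt u-1)^2$, $(u-1)^2/u$ and $u-1-\log u$ of the Hellinger, $\chi^2$- and KL-divergences in~\cite{fs} are regular.

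\subsection{Regularized Estimation of the Probability Ratio}
We use the kernel $\kappa(v-v')1[y=y']$, with feature map $\Phi$, where
\[
\kappa(v)=\int e^{-t^2|v|^2}\Lambda(dt),\qquad T(t)=\Lambda((t,\infty)),
\]
and $\Lambda$ is a probability measure on $(0,\infty)$. Such a $\kappa$ is strictly positive definite, and its RKHS is dense in $C([0,1]^d)$~\cite{mxz}. A point mass gives the Gaussian kernel. The Mat\'ern kernel of smoothness $\nu>0$ is, up to the bandwidth, $\E e^{-|v|^2/(4G)}$ with $G\sim\mathrm{Gamma}(\nu)$, so that $T(t)\sim Ct^{-2\nu}$. The Laplace kernel is the case $\nu=1/2$.

The empirical MMD of~\cite{fs} is
\[
\MMD(r)=\Big\|\frac1{n(n-1)}\sum_{i\ne j}\Phi(V_i,f(X_j))-\frac1n\sum_ir_i\Phi(V_i,f(X_i))\Big\|.
\]
For a deterministic sequence $0\le\lambda_n=o(n)$ we study
\begin{equation}\label{eq:est}
r_n=\operatorname*{argmin}_{r\ge0}\ n^2\MMD(r)^2+\lambda_n\|r\|^2 .
\end{equation}
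This is the quadratic program of~\cite[Appendix A]{fs} with $\lambda_n\Id$ added to its Gram matrix. We call $r_n$ \emph{consistent} if $\frac1n\sum_i\big(r_{n,i}-r^*(V_i,f(X_i))\big)^2\to0$ in probability.

Consistency implies $D_{\phi,n}(r_n)\to D_\phi(f)$ whenever $\phi(u)\le C(1+u^2)$, which includes the Hellinger and total variation distances. It implies the same for every $\phi$ if the weights are first clipped to $[q_0,1/q_0]$. We write ``whp'' for ``with probability tending to one''.

\section{Divergence Estimation}
\subsection{Analysis for Gaussian Scale Mixtures}
The typical sample spacing is $n^{-1/d}$. Define the total ridge at relative scale $u>0$ by
\[
\tau_n(u)=\lambda_n+T(un^{1/d}).
\]
We say that it is \emph{flat} if $\tau_n(1)>0$ for large $n$ and $\tau_n(u)/\tau_n(1)\to1$ for every $u>0$. By monotonicity, flatness fails exactly when there are $u>1$ and $\delta\in(0,1)$ such that
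\begin{equation}\label{eq:drop}
\tau_n(u)\le(1-\delta)\,\tau_n(1/u)
\end{equation}
for infinitely many $n$.

\begin{theorem}\label{thm:main}
(a) Suppose that \eqref{eq:drop} holds along a subsequence. There is $\eps>0$ such that, whp along it, at least $\eps n$ of the weights $r_{n,i}$ differ from $r^*(V_i,f(X_i))$ by more than $\eps$. For every regular $\phi$ there is $\eps_\phi>0$ such that, whp along it,
\[
D_{\phi,n}(r_n)\ge D_\phi(f)+\eps_\phi .
\]
(b) Suppose that the total ridge is flat and that, for some $A>0$, we have $\tau_n(1/u)\le Au^A\tau_n(1)$ for all $u\ge1$ and all large $n$. Then $r_n$ is consistent.
\end{theorem}

All proofs are in Appendix~\ref{sec:proofs}. The growth condition in (b) is automatic if $T$ is \emph{doubling}, that is, $T(t)\le CT(2t)$ for all $t$. This gives the following criterion.

\begin{corollary}\label{cor:matern}
If $T$ is doubling, then $r_n$ is consistent if and only if the total ridge is flat. The same condition characterizes the convergence of the Hellinger estimate to $D_\phi(f)$. For the Mat\'ern kernel it reads $\lambda_nn^{2\nu/d}\to\infty$.
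\end{corollary}

For example, with the Laplace kernel and a scalar viewpoint, $\lambda_n=(\log\log n)/n$ is enough, while $\lambda_n=C/n$ fails for every constant $C$.

\subsection{Analysis for the Gaussian Kernel}
For the Gaussian kernel, $T$ vanishes at large $t$, so every positive ridge is flat. Flatness is then not sufficient. Put
\[
L_n=n^{1/(2d)}\log n,\qquad \ell_n=\frac{\log(1/\lambda_n)}{L_n},
\]
with $\ell_n=\infty$ if $\lambda_n=0$. We say that $r_n$ \emph{collapses} if at most $n^{1-1/(22d)}$ of its entries are nonzero.

\begin{theorem}\label{thm:gauss}
Let $\kappa(v)=e^{-t^2|v|^2}$ with $t>0$ fixed. Then $r_n$ is consistent if and only if $\ell_n\to0$.

Along any subsequence on which $\inf\ell_n>0$, the probability of collapse has a positive lower limit, and it tends to one if $\ell_n\to\infty$. Along such a subsequence and conditionally on collapse, $D_{\phi,n}(r_n)\to\phi_{\max}$ in probability for every $\phi$.
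\end{theorem}

Informally, a ridge $e^{-N\log N}$ makes the program match the moments of degree below $N$. Nonnegative weights can do this when $N=o(n^{1/(2d)})$. At degree $n^{1/(2d)}$, polynomials begin to resolve single samples near a corner, and the matching can become impossible. The residual is then an analytic function much larger than $\lambda_n$. Optimality permits a positive weight only where this function nearly vanishes, which is a set of small volume.

\section{Fairness-Aware Learning with a Growing MMD Coefficient}
The learning algorithm of~\cite{fs} accepts $f$ if
\[
C_n(f)=\min_{r\ge0}\ \big\{D_{\phi,n}(r)+a_n\MMD(r)\big\}
\]
is at most a given tolerance. Here the divergence itself is the regularizer. The guarantee in~\cite{fs} requires $a_n$ to exceed the unknown RKHS norm of $\phi'(r^*)$, so it is natural to let $a_n\to\infty$. Substituting the true ratio shows that $a_n=o(\sqrt n)$ does not inflate the constraint. The full admissible range is larger.

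\begin{theorem}\label{thm:constraint}
Let $\phi$ be regular and $a_n\to\infty$. Put $\chi_n=a_n/n^{1/2+\nu/d}$ for the Mat\'ern kernel and $\chi_n=(\log a_n)/L_n$ for the Gaussian kernel. Then $C_n(f)\to D_\phi(f)$ in probability if and only if $\chi_n\to0$. If $\chi_n\to\infty$, then $C_n(f)\to\infty$ in probability.
\end{theorem}

Below the threshold, the constraint is asymptotically exact even if $\phi'(r^*)$ is not in the RKHS. Above it, any classifier satisfying Assumption~\ref{asm} is rejected whp at every fixed tolerance.

\section{Conclusions}
We determined the weakest regularization under which MMD-based dependency estimation is consistent. (1) For mixtures with a doubling tail, the total ridge must be flat at the sample spacing. (2) For the Gaussian kernel, $\log(1/\lambda_n)$ must be $o(n^{1/(2d)}\log n)$. (3) For Mat\'ern and Gaussian kernels, analogous thresholds govern the fairness constraint.

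The results concern a fixed classifier and are not uniform over a hypothesis class. The Gaussian threshold uses the corners of the cube. For other kernels without a doubling tail, such as the inverse multiquadric, the two conditions of Theorem~\ref{thm:main} need not meet.

\appendix
\section{Known Results Used in the Proofs}
Besides the inequalities of Bernstein, McDiarmid and Rosenthal, we use the following facts.
\begin{itemize}
\item[(F1)] The functions $\sqrt{(2t^2)^{|\alpha|}/\alpha!}\,v^\alpha e^{-t^2|v|^2}$ form an orthonormal basis of the RKHS of $e^{-t^2|v-v'|^2}$~\cite{shs}. By the Fourier description of the norm~\cite[Thm.~10.12]{wendland}, its unit ball satisfies $|g|_{H^s(\mathbb R^d)}^2\le C_{s,d}\,t^{2s-d}$, and the Mat\'ern RKHS is $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm.
\item[(F2)] On points at mutual distance at least $1/\rho$, the Gram matrix of $e^{-t^2|v-v'|^2}$ has least eigenvalue at least $c_d(\rho/t)^de^{-C_d\rho^2/t^2}$~\cite[Thm.~12.3]{wendland}.
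\item[(F3)] (Talagrand~\cite{ledoux}.) A convex $1$-Lipschitz function of independent variables in $[-B,B]$ differs from its median by more than $x$ with probability at most $4e^{-x^2/(16B^2)}$.
\item[(F4)] (Bramble--Hilbert~\cite[Ch.~4]{brenner}.) For an integer $s>d/2$ and a cube $Q$ of side $h$, every $g\in H^s(Q)$ is within $C_{s,d}\,h^{s-d/2}|g|_{H^s(Q)}$ of a polynomial of degree less than $s$, uniformly on $Q$.
\item[(F5)] The orthonormal Legendre polynomials on $[0,1]$ satisfy $p_j(x)^2\le C\min\{j+1,(x(1-x))^{-1/2}\}$~\cite[Ch.~7]{szego}.
\item[(F6)] (Remez inequality~\cite{bg}.) If $\deg P\le l$ and $E\subset[0,1]^d$ has volume $|E|>0$, then $\sup_{[0,1]^d}|P|\le(4d/|E|)^l\sup_E|P|$.
\item[(F7)] The sets $\{|P|\le1\}$ with $\deg P\le l$ have VC dimension $O(l^d)$. Hence their empirical and true probabilities differ uniformly by $O_P(\sqrt{l^d/n})$~\cite[Ch.~8]{vershynin}.
\end{itemize}

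\section{Proofs}\label{sec:proofs}
\subsection{Reduction to One Class}
Features with different labels are orthogonal, so \eqref{eq:est} splits over the classes. Fix $y$ and write
\[
S=\{i:f(X_i)=y\},\quad b_i=\frac{|S\setminus\{i\}|}{n-1}\in[0,1],\quad \pi=\pi_y,\quad\lambda=\lambda_n,\quad R=n^{1/d}.
\]
Let $G_t=(e^{-t^2|V_i-V_j|^2})_{ij}$, $K=\int G_t\,\Lambda(dt)$, $K_\lambda=K+\lambda\Id$ and $\|w\|_K^2=w^\top Kw$. We regard the weights of class $y$ as a vector $r\in\mathbb R^n$ supported on $S$. The class contributes $\|b-r\|_K^2$ to $n^2\MMD^2$, and its part of $r_n$, still denoted $r_n$, minimizes
\[
J(r)=\|b-r\|_K^2+\lambda\|r\|^2 .
\]
With $w=b-r_n$, optimality gives
\begin{equation}\label{eq:kkt}
(Kw)_i=\lambda r_{n,i}\quad\text{whenever }r_{n,i}>0 .
\end{equation}
Put $r_i^*=r^*(V_i,y)1[i\in S]$ and $\xi_i=\pi-r^*_i$. Then $\E[\xi_i\mid V_i]=0$ and $|\xi_i|\le1/q_0$. Also $\|b-\pi\one\|_\infty=O_P(n^{-1/2})$. Constants $c,C$ never depend on $n$.

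\begin{lemma}\label{lem:weak}
If random weights $r\ge0$ satisfy $\|b-r\|_K=o_P(n)$, then $\sum_i(r_i-r_i^*)\psi(V_i)=o_P(n)$ for every continuous $\psi$. This applies to $r_n$, and in particular $\|r_n\|_1/n\to\pi$ in probability.
\end{lemma}
\begin{proof}
We have $\E\|\xi\|_K^2\le n/q_0^2$ and $\|b-\pi\one\|_K\le\|b-\pi\one\|_1$. Thus $\|b-r^*\|_K=O_P(\sqrt n)$ and $\|r-r^*\|_K=o_P(n)$, which proves the claim for $\psi$ in the RKHS. Taking such a $\psi$ with $\psi\ge1$ gives $\|r\|_1=O_P(n)$. Uniform approximation then gives the claim for all continuous $\psi$. Finally, $J(r_n)\le J(r^*)=O_P(n+n\lambda)=o_P(n^2)$.
\end{proof}

We say that $a\in\mathbb R^n$ has \emph{$N$ vanishing moments} if $\sum_ia_iP(V_i)=0$ whenever $\deg P<N$. For $\omega\sim\mathcal N(0,2t^2\Id_d)$ let
\[
e_N(t)=\E\min\{1,e\sqrt d\,|\omega|/N\}^{2N}.
\]
Since $\E|\omega|^{2j}\le(4dt^2j)^j$, we have, with $C_0=4e^2d^2$,
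\begin{equation}\label{eq:eN}
e_N(t)\le(C_0t^2j/N^2)^j\qquad(j=1,\dots,N).
\end{equation}

\begin{lemma}\label{lem:trace}
Let $\mathcal U$ be a space of vectors with $N$ vanishing moments, supported on a common set of $m$ indices. The compression of $G_t$ to $\mathcal U$ has trace at most $m\,e_N(t)$.
\end{lemma}
\begin{proof}
We have $a^\top G_ta=\E|\sum_ja_je^{\mathrm i\omega\cdot V_j}|^2$. For $a\in\mathcal U$ we may subtract from $e^{\mathrm i\omega\cdot v}$ either zero or its Taylor polynomial of degree $N-1$. One of these choices leaves a remainder bounded by $\min\{1,e\sqrt d|\omega|/N\}^N$ on the cube. Sum over an orthonormal basis of $\mathcal U$ and use Bessel's inequality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}
The first lemma shows that the weights are inconsistent if subsampling lifts a fixed fraction of the spectrum of $K_\lambda$.

\begin{lemma}\label{lem:core}
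For $\alpha,\gamma\in(0,1)$ and an integer $k\ge2/q_0$ there is $\eps>0$ with the following property. Fix distinct $V_1,\dots,V_n$ and $\sigma>0$. Assign the indices independently and uniformly to blocks $I_1,\dots,I_k$, and let $\mathcal B$ be the corresponding block-diagonal part of $K_\lambda$. Suppose that
\begin{itemize}
\item[(i)] $K_\lambda$ has at least $2\alpha n$ eigenvalues that are at most $(1-\gamma)\sigma$;
\item[(ii)] the expected number of eigenvalues of $\mathcal B$ below $\sigma$ is at most $\alpha n$.
\end{itemize}
Then the conditional probability that both $\|b-\pi\one\|_\infty\le\eps$ and $\#\{i:|r_{n,i}-r^*_i|>\eps\}\le\eps n$ is at most $Ce^{-cn}$, where $c,C$ depend only on $\alpha,\gamma,k,q_0$.
\end{lemma}
\begin{proof}
\emph{Step 1: many large singular values.} For an index set $I$ with complement $Z$, let $M_I=((K_\lambda)_{II})^{-1}K_{IZ}$, padded with zeros to size $n\times n$. Let $\sv(I)$ count its singular values that are at least $\beta=\gamma/k$. Then
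\[
\mathcal B^{-1}K_\lambda=\Id+\sum_lM_{I_l}.
\]
Let $n_K$ and $n_{\mathcal B}$ be the eigenvalue counts in (i) and (ii). Suppose that $n_K>n_{\mathcal B}+\sum_l\sv(I_l)$. Then the span of the $n_K$ low eigenvectors of $K_\lambda$ contains some $x\ne0$ such that $K_\lambda x$ is orthogonal to the $n_{\mathcal B}$ low eigenvectors of $\mathcal B$, and $\|M_{I_l}x\|<\beta\|x\|$ for all $l$. The identity above gives $\|x\|<(1-\gamma)\|x\|+\gamma\|x\|$, which is impossible. Hence $\E\sv(I_1)\ge\alpha n/k$.

The matrix $M_I$ equals the padded inverse of $(K_\lambda)_{II}$ times $K_\lambda$, minus the coordinate projection onto $I$. Adding one index to $I$ changes each of these two terms by rank one, so it changes $\sv(I)$ by at most $2$. By McDiarmid's inequality, $\sv(I_1)\ge2\alpha'n$ with probability at least $1-e^{-cn}$, where $\alpha'=\alpha/(4k)$.

\emph{Step 2: coupling with the labels.} Generate $S$ by including all of $I=I_1$, and then including each $i\in Z$ independently with probability
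\[
\frac{q_y(V_i)-1/k}{1-1/k}\in[q_0/2,\,1-q_0].
\]
This gives $S$ its correct law. Condition on an $I$ with $\sv(I)\ge2\alpha'n$, and let $M$ be the unpadded $M_I$. Now $\xi_I$ is fixed, and the coordinates of $\xi_Z$ are independent with variances at least $q_0^3/4$. There is a subspace $\mathcal E\subset\mathbb R^I$ of dimension at least $2\alpha'n$ on which $\|M^\top x\|\ge\beta\|x\|$.

\emph{Step 3: accurate weights nearly determine a projection of $\xi_Z$.} Let $\eps<\min\{q_0,\alpha'/2\}$. For an index set $B$ with $|B|\le\eps n$, let $\mathcal E_B$ consist of those $x\in\mathcal E$ for which $x$, $M^\top x$ and $z=((K_\lambda)_{II})^{-1}x$ all vanish on $B$. These are at most $2|B|$ linear conditions, so $\dim\mathcal E_B\ge\alpha'n$.

Suppose that the event in the lemma occurs with exceptional set $B$. For $i\in I\setminus B$ we have $r_{n,i}>0$, and \eqref{eq:kkt} gives $(K_\lambda w)_i=\lambda b_i$. Multiplying by $z_i$ and summing, we obtain
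\[
x^\top w_I+(M^\top x)^\top w_Z=\lambda z^\top b_I\qquad(x\in\mathcal E_B).
\]
Outside $B$ we have $|w_i-\xi_i|\le2\eps$. Moreover $\|\lambda z\|\le\|x\|$. Therefore
\[
\big|(M^\top x)^\top\xi_Z-(\lambda\pi z^\top\one-x^\top\xi_I)\big|\le\eps\sqrt n\,\big(2\|M^\top x\|+3\|x\|\big)\le\frac{5\eps\sqrt n}{\beta}\|M^\top x\| .
\]
The subtracted term is a fixed linear function of $M^\top x$. Let $\Pi_B$ be the orthogonal projection onto $M^\top\mathcal E_B$, and let $a_B$ in this space represent that function. We conclude that $F_B:=\|\Pi_B\xi_Z-a_B\|\le5\eps\sqrt n/\beta$.

\emph{Step 4: union bound.} For fixed $B$, the function $F_B$ is convex and $1$-Lipschitz in $\xi_Z$, and $\E F_B^2\ge q_0^3\alpha'n/4$. By (F3), its median is at least $(\E F_B^2)^{1/2}-O(1)$. Hence $\Pr(F_B\le c_1\sqrt n)\le Ce^{-c_2n}$, with $c_1,c_2>0$ independent of $\eps$. There are at most $(e/\eps)^{\eps n}$ sets $B$. Choose $\eps$ so small that $5\eps/\beta\le c_1$ and $\eps\log(e/\eps)\le c_2/2$.
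\end{proof}

Let $\sigma_\rho(t)$ be the infimum of the least eigenvalue of the Gram matrix of $e^{-t^2|v-v'|^2}$ over all $1/\rho$-separated subsets of the cube. It is positive by (F2). The next bounds are uniform in $t$, which lets us integrate them against an arbitrary $\Lambda$.

\begin{lemma}\label{lem:gram}
For every $\eta\in(0,1)$ there are $C_1,C_2$ such that, for all large $\rho$ and $N=\lceil C_2\rho\rceil$,
\[
\sigma_\rho(t)\ge1-\eta\quad(t>C_1\rho),\qquad e_N(t)\le\eta\,\sigma_\rho(t)\quad(t\le C_1\rho).
\]
\end{lemma}
\begin{proof}
For $t>C_1\rho$, a packing bound shows that each off-diagonal row sum is at most $C\sum_{l\ge1}(l+1)^de^{-C_1^2l^2}$. This is at most $\eta$ for large $C_1$, which proves the first claim.

For $t\le C_1\rho$, (F2) gives $\sigma_\rho(t)\ge e^{-C_3\rho^2/t^2}$. We improve this for $t\le t_0=\sqrt\rho$. On a separated set $\{x_i\}$, write the Gram matrix as $D_tH_tD_t$, where $D_t=\mathrm{diag}(e^{-t^2|x_i|^2})$ and $H_t=(e^{2t^2x_i\cdot x_j})_{ij}$. Then $H_{t_0}\succeq e^{-C_3\rho}\Id$. Truncate the exponential series of $H_{t_0}$ at degree $l=\lceil C_4\rho\rceil$. For large $C_4$ this changes each entry by at most $e^{-l}$. The matrix has $O(\rho^d)$ rows, so the truncation $H'$ satisfies $H'\succeq\frac12e^{-C_3\rho}\Id$. All terms of the series are positive semidefinite, and hence $H_t\succeq(t^2/\rho)^lH'$. Since $D_t\succeq e^{-d\rho}\Id$, we obtain
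\[
\sigma_\rho(t)\ge\big(t^2/(e\rho)\big)^{C_5\rho}\qquad(t\le\sqrt\rho).
\]
Take $C_6\ge\max\{1,C_1^2\}$, and then $C_2$ with $C_2\ge2C_6$ and $C_2^2\ge2eC_0C_6$. For $\sqrt\rho\le t\le C_1\rho$, \eqref{eq:eN} with $j=\lceil C_6\rho^2/t^2\rceil$ gives $e_N(t)\le e^{-C_6\rho^2/t^2}$. For $t\le\sqrt\rho$, the choice $j=\lceil C_6\rho\rceil$ gives $e_N(t)\le(t^2/(e\rho))^{C_6\rho}$. For large $C_6$, the ratio $e_N/\sigma_\rho$ is thus at most $e^{-(C_6-C_3)/C_1^2}$ in the first range and $e^{-(C_6-C_5)\rho}$ in the second, and both are at most $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $u,\delta$ be as in \eqref{eq:drop}, and let $\eta<1/2$ be small in terms of $\delta$. Tile the cube by $\Theta(n)$ equal cells of diameter at most $\sqrt\eta/(uR)$. Each cell contains two or more samples with probability bounded below. By McDiarmid's inequality, whp there are $m=\lceil c_0n\rceil$ disjoint pairs $\{i,j\}$ with $|V_i-V_j|\le\sqrt\eta/(uR)$.

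Apply Lemma~\ref{lem:gram} with $\rho=c'R$, where $c'>0$ is so small that $C_1\rho\le R/u$ and $N^d\le\eta m$. Put
\[
\sigma=\lambda+\int\sigma_\rho(t)\,\Lambda(dt)\ \ge\ (1-\eta)\big(\lambda+T(C_1\rho)\big)\ \ge\ (1-\eta)\tau_n(1/u).
\]

We first check (i) of Lemma~\ref{lem:core}. For each pair, take the unit vector with entries $\pm1/\sqrt2$ on that pair. Within the span of these vectors, let $\mathcal U$ be the subspace with $N$ vanishing moments. Then $\dim\mathcal U\ge(1-\eta)m$. The quadratic form of $G_t$ on each pair vector is $1-e^{-t^2|V_i-V_j|^2}\le1[t>uR]+\eta$. We use this bound for $t>C_1\rho$, and Lemmas~\ref{lem:trace} and~\ref{lem:gram} for $t\le C_1\rho$. The compression of $K_\lambda$ to $\mathcal U$ then has trace at most
\[
m\big[\tau_n(u)+\eta T(C_1\rho)+2\eta\sigma\big]\le m\sigma\Big[\frac{1-\delta+\eta}{1-\eta}+2\eta\Big]\le(1-\delta/2)\,\sigma\dim\mathcal U .
\]
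By Markov's inequality, at least a fraction $\delta/4$ of its eigenvalues are at most $(1-\delta/4)\sigma$. Interlacing gives (i) with $\gamma=\delta/4$ and $\alpha=\delta c_0/16$.

Next we check (ii). The number of ordered pairs of distinct samples within distance $1/\rho$ has mean and variance $O(n)$, so whp it is at most $C'n$. Delete every index that has such a neighbor in its own block. The remaining principal submatrix of $\mathcal B$ is at least $\sigma\Id$. The expected number of deleted indices is at most $C'n/k$. Interlacing gives (ii) for $k\ge\max\{C'/\alpha,2/q_0\}$.

Since $\|b-\pi\one\|_\infty\to0$ in probability, Lemma~\ref{lem:core} proves the first assertion.

For the second, write, for $i\in S$,
\[
\phi(r_{n,i})=\phi(r^*_i)+\phi'(r_i^*)(r_{n,i}-r_i^*)+\beta_i,\qquad\beta_i\ge0.
\]
Strict convexity and compactness of $[q_0,1/q_0]$ give $\beta_i\ge c(\eps,\phi)>0$ whenever $|r_{n,i}-r_i^*|>\eps$. Sum over all classes and divide by $n$. The first terms converge to $D_\phi(f)$, the second terms vanish by Lemma~\ref{lem:weak}, and whp the third terms contribute at least $\eps\,c(\eps,\phi)$.
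\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}
The true ratio has too large an MMD to serve as a comparison point. We first correct it locally.

\begin{lemma}\label{lem:local}
Fix an integer $s>d/2$ and $\zeta\in(0,q_0)$. Whp there is $\tilde r\ge0$, supported on $S$, such that $\|\tilde r-r^*\|_\infty\le\zeta$ and $\tilde w=b-\tilde r$ satisfies
\[
\tilde w^\top G_t\tilde w\le\Xi_n\,n\,(t/R)^{2s-d}\quad\text{for all }t>0,\qquad\text{where }\Xi_n=O_P(1).
\]
\end{lemma}
\begin{proof}
For a dyadic cube $Q$ of side $h_Q$ put $\mu_Q=nh_Q^d$. Let $\psi_i$ be the vector of monomials of degree less than $s$, evaluated at $V_i$ after rescaling $Q$ to $[0,1]^d$. Call $Q$ \emph{good} if
\[
\#\{i:V_i\in Q\}\le C\mu_Q,\qquad\Gamma_Q:=\sum_{i\in S,\,V_i\in Q}\psi_i\psi_i^\top\succeq c\mu_Q\Id,\qquad\Big\|\sum_{V_i\in Q}\xi_i\psi_i\Big\|\le\zeta'\mu_Q .
\]
Choose $c,C$, independently of $\zeta'$, so that the expectations satisfy the first two inequalities with a factor $2$ to spare. Bernstein's inequality, applied to each entry, shows that $Q$ fails to be good with probability at most $C'e^{-c'\mu_Q}$.

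Whp the unit cube is good and $\|b-\pi\one\|_\infty\le\zeta'$. Starting from the unit cube, split a cube whenever all of its children are good. The process stops, since a good cube contains a sample and so has $\mu_Q\ge1/C$. On each final cube $Q$ set
\[
\tilde r_i=r_i^*+\psi_i^\top\Gamma_Q^{-1}\sum_{V_j\in Q}(b_j-r^*_j)\psi_j\qquad(i\in S,\ V_i\in Q).
\]
The correction is $O(\zeta')$, so it is at most $\zeta$ for small $\zeta'$. By construction $\sum_{V_i\in Q}\tilde w_i\psi_i=0$. Hence (F4) and the Cauchy--Schwarz inequality give
\[
\Big|\sum_i\tilde w_ig(V_i)\Big|\le C\sum_Q\mu_Qh_Q^{s-d/2}|g|_{H^s(Q)}\le C\,\Sigma^{1/2}|g|_{H^s},\qquad\Sigma=\sum_Q\mu_Q^2h_Q^{2s-d},
\]
where the sums run over the final cubes. By (F1), $\tilde w^\top G_t\tilde w\le C\Sigma\,t^{2s-d}$. Every final cube has a child that is not good. Summing over dyadic side lengths $h$,
\[
\E\Sigma\le C\sum_hh^{-d}(nh^d)^2h^{2s-d}e^{-c''nh^d}\le Cn^2R^{-2s}=CnR^{d-2s}.\qedhere
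\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write $T=T(R)$ and $\tau=\lambda+T$. Take $s$ with $2s-d>A$, and put
\[
\Delta_-=\int_{t\le R}(t/R)^{2s-d}\Lambda(dt),\qquad\Delta_+=\int_{t>R}(R/t)^d\Lambda(dt).
\]
The shell $(2^jR,2^{j+1}R]$ has $\Lambda$-mass $\tau_n(2^j)-\tau_n(2^{j+1})$. This is $o(\tau)$ for each fixed $j\in\mathbb Z$. It is at most $\tau$ for $j\ge0$, and at most $A2^{A|j|}\tau$ for $j<0$. Dominated convergence gives $\Delta_\pm=o(\tau)$.

Decompose $K=K_-+T\,\Id+W$, where $K_-=\int_{t\le R}G_t\,\Lambda(dt)$. The matrix $W$ has zero diagonal and entries in $[0,T]$. Integrating the Gaussians gives $\E[W_{12}\mid V_1]\le C\Delta_+/n$. Therefore
\begin{equation}\label{eq:W}
\E\|W\one\|^2\le Cn(T\Delta_++\Delta_+^2),
\end{equation}
and so $\|W\one\|=o_P(\tau\sqrt n)$.

Let $\Psi(r)=T\|b-r\|^2+\lambda\|r\|^2$. Expanding the squares gives
\begin{equation}\label{eq:Psi}
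\Psi(r)-\Psi(r^*)=\tau\|r-r^*\|^2+2\langle r-r^*,\tau r^*-Tb\rangle .
\end{equation}
For $\tilde r$ from Lemma~\ref{lem:local}, the vector $\tilde w$ has bounded entries. Hence
\[
J(\tilde r)\le\Psi(\tilde r)+\Xi_nn\Delta_-+C\sqrt n\,\|W\one\|\le\Psi(r^*)+\tau n\,(C\zeta+o_P(1)),
\]
with $C$ independent of $\zeta$. On the other hand, $r_n\ge0$ implies that all entries of $w=b-r_n$ are at most $1$. Separating the positive and negative parts of $w$ gives $w^\top Ww\ge-2\|w\|\|W\one\|$. Thus
\[
J(r_n)\ge\Psi(r_n)-2\|w\|\|W\one\|.
\]
For $r=r_n$, the inner product in \eqref{eq:Psi} is $o_P(\tau n)$ by Lemma~\ref{lem:weak}, because $b$ is constant on $S$ and $r^*(\cdot,y)$ is continuous. Put $x=\|r_n-r^*\|/\sqrt n$. The inequality $J(r_n)\le J(\tilde r)$ now yields $x^2\le C\zeta+o_P(1)(1+x)$. As $\zeta$ is arbitrary, $x\to0$ in probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}
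In this subsection $K=G_t$. The next two lemmas locate the degree at which nonnegative moment matching breaks down.

\begin{lemma}\label{lem:global}
Let $N=o(n^{1/(2d)})$. Whp there is $\tilde r\ge0$, supported on $S$, such that $b-\tilde r$ has $N$ vanishing moments and $\|\tilde r-r^*\|_\infty=o_P(1)$. Consequently, whp, $\|b-\tilde r\|_K^2\le Cn^2(C_0t^2/N)^N$.
\end{lemma}
\begin{proof}
Let $\psi(v)$ list the tensor products of orthonormal Legendre polynomials of degree less than $N$ in each variable. Put $\psi_i=\psi(V_i)$, $\Theta_i=\|\psi_i\|^2$ and $\theta=N^{2d}/n\to0$. By (F5),
\[
\|\psi(v)\|^2\le C\prod_{l=1}^d\min\big\{N^2,\,N(v_l(1-v_l))^{-1/2}\big\}.
\]
The cube of each factor has integral $O(N^4)$. It follows that
\[
\sup_v\|\psi(v)\|^2\le C\theta n,\qquad\E\Theta_i^3\le C\theta^2n^2 .
\]
Let $A_i=1[i\in S]\psi_i\psi_i^\top$. Symmetrization and the inequality $\tr(A_iA_jA_iA_j)\le\tr(A_i^2A_j^2)$ give, for a sum over any fixed set of indices,
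\[
\E\tr\Big(\sum_i(A_i-\E A_i)\Big)^4\le48\sum_{i,j}\E\big[\Theta_i\Theta_j(\psi_i^\top\psi_j)^2\big]\le C\big(n\E\Theta_1^4+n^2\E\Theta_1^3\big)\le C\theta^2n^4 .
\]
For $i\ne j$ we used $2\Theta_i\Theta_j\le\Theta_i^2+\Theta_j^2$ and $\E\psi_j\psi_j^\top\preceq C\Id$. The same bound holds without the indicator. Split the indices into two fixed halves $H_1,H_2$. Since $\E A_i\succeq c\,\Id$, whp
\[
\Gamma_l:=\sum_{i\in H_l}A_i\succeq cn\,\Id\quad(l=1,2),\qquad\sum_i\psi_i\psi_i^\top\preceq Cn\,\Id .
\]
For $i\in S\cap H_1$ define
\[
h_i(v)=\psi_i^\top\Gamma_1^{-1}\psi(v),\qquad\tilde r_i=r_i^*+\sum_{j\in H_2}(b_j-r_j^*)h_i(V_j).
\]
For $i\in S\cap H_2$ exchange the roles of the halves. Then $\sum_i(b_i-\tilde r_i)\psi_i=0$.

To bound the correction, write $b_j-r_j^*=\xi_j+(b_j-\pi)$. By the Cauchy--Schwarz inequality, the second term contributes at most $\|b-\pi\one\|(C\Theta_i/n)^{1/2}=O_P(\sqrt\theta)$, uniformly in $i$. For the first term, condition on the samples in $H_1$, with $\Gamma_1\succeq cn\,\Id$. The variables $\xi_jh_i(V_j)$, $j\in H_2$, are independent and centered. Both $n\E h_i(V)^2$ and $\sup h_i^2$ are at most $C\Theta_i/n$. By Rosenthal's inequality, the sixth moment of their sum is at most $C(\Theta_i/n)^3$. Since $\E\sum_i(\Theta_i/n)^3\le C\theta^2\to0$, Markov's inequality and a union bound give $\|\tilde r-r^*\|_\infty=o_P(1)$. In particular $\tilde r\ge0$ whp.

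The last assertion follows from Lemma~\ref{lem:trace} and \eqref{eq:eN} with $j=N$.
\end{proof}

\begin{lemma}\label{lem:corner}
Let $\mathcal A_n(z)$ be the event that, for every class, all $r\ge0$ supported on $S$ satisfy $\|b-r\|_K\ge e^{-zL_n}$. Then $\liminf\Pr(\mathcal A_n(z))>0$ for each $z>0$, and $\Pr(\mathcal A_n(z_n))\to1$ if $z_n\to\infty$.
\end{lemma}
\begin{proof}
Put $x(v)=R(v_1+\dots+v_d)$, and order the samples so that $x_i=x(V_i)$ increases. The intensity of these points is at most $Cx^{d-1}$ everywhere and at least $cx^{d-1}$ on $[0,R]$. Fix a class, let $j$ be the first index outside $S$, and put $m=2j+d$. For an odd $N\le n$ define
\[
U(x)=\frac{\sin N\vartheta}{N\sin\vartheta},\quad\text{where }\sin^2\vartheta=\frac{x-x_j}{dR}.
\]
This is a polynomial in $x$ of degree $(N-1)/2$. It satisfies $U(x_j)=1$, and $U(x)^2\le dR/(N^2(x-x_j))$ on $(x_j,dR]$. Let
\[
P(x)=(x_{j+1}-x)\,U(x)^{2m}\prod_{i<j}(x-x_i)^2,\qquad h(v)=e^{-t^2|v|^2}P(x(v)).
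\]
As a polynomial in $v$, $P(x(v))$ has degree at most $2mN$, and the absolute values of its coefficients sum to at most $(2dR)^{2j}C^{mN}$. By (F1), the RKHS norm of $h$ is at most $e^{CmN\log n}$.

We have $h(V_i)\le0$ for all $i\ne j$, with equality for $i<j$. Since $j\notin S$, every $r\ge0$ supported on $S$ satisfies
\begin{equation}\label{eq:corner}
\|b-r\|_K\,\|h\|\ \ge\ \sum_ib_ih(V_i)\ \ge\ b_je^{-dt^2}P(x_j)-\Big(\frac{dR}{N^2(1-x_j/x_{j+1})}\Big)^{m}\sum_{i>j}x_i^{-d-1}.
\end{equation}
Here we used $|P(x_i)|\le x_i^{2j-1}U(x_i)^{2m}$ and $x_i-x_j\ge x_i(1-x_j/x_{j+1})$ for $i>j$. Whp $b_j\ge q_0/2$.

Suppose that $z_n\to\infty$. Choose $N$ with $N/\sqrt R\to\infty$ and $N/\sqrt R=o(z_n)$. The index $j$ has geometric tails. The intensity bounds then show that $x_{j+1}$, $1/x_1$, $\max_{i\le j}(x_{i+1}-x_i)^{-1}$ and $\sum_ix_i^{-d-1}$ are all $O_P(1)$. Thus $1/P(x_j)=O_P(1)$, while the subtracted term in \eqref{eq:corner} is $o_P(1)$. Whp the right side is at least $1/n$, and $\|b-r\|_K\ge n^{-1}e^{-CmN\log n}\ge e^{-z_nL_n}$. A union bound over the classes proves the second claim.

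Now fix $z>0$. Take $N\sim c_z\sqrt R$, with $c_z>0$ so small that $\|h\|\le e^{zL_n}$ when $j=1$. For a constant $M\ge2$ consider the event
\[
x_1\le1,\qquad x_2\ge M,\qquad\sum_{i>1}x_i^{-d-1}\le1 .
\]
For every class other than the label of the first sample we have $j=1$. On this event, and when $b_1\ge q_0/2$, the right side of \eqref{eq:corner} is then at least $\frac{q_0}2e^{-dt^2}(M-1)-(2dR/N^2)^{d+2}$. This exceeds $1$ for large $M$.

Require the same event at the opposite corner, with a different label on its nearest sample. By reflection, every class is then covered. The conditions on $x_1,x_2$ and the two labels prescribe the contents of four disjoint regions, each of probability $\Theta(1/n)$, so their probability is bounded below. Given these conditions, each of the two sums has expectation $O(1/M)$. For large $M$, both sums are at most $1$ with conditional probability at least $1/2$.
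\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Suppose that $\ell_n\to0$. Choose $N=o(n^{1/(2d)})$ with $N\ge n^{1/(4d)}$ and $|\ell_n|\,n^{1/(2d)}=o(N)$. Then $n^2(C_0t^2/N)^N=o(n\lambda)$, and Lemma~\ref{lem:global} gives
\[
\lambda\|r_n\|^2\le J(\tilde r)\le\lambda\big(\|r^*\|^2+o_P(n)\big).
\]
By Lemma~\ref{lem:weak}, $\langle r_n-r^*,r^*\rangle=o_P(n)$. Together these give $\|r_n-r^*\|^2=o_P(n)$.

Since $\lambda_n=o(n)$, we have $\liminf\ell_n\ge0$. It remains to consider a subsequence with $\inf\ell_n>0$. Put $z_n=\min\{\ell_n/3,\log n\}$ and $L=z_nL_n$, so that $\lambda\le e^{-3L}$. By Lemma~\ref{lem:corner}, it suffices to show that $\mathcal A_n(z_n)$ implies collapse, outside an event of vanishing probability.

Fix a class and let $g=\sum_iw_i\kappa(\cdot-V_i)$, where $w=b-r_n$. Whp $\|r_n\|_1\le2n$, and so $\|g\|\le\|w\|_1\le3n$. On $\mathcal A_n(z_n)$,
\[
e^{-2L}\le\|w\|_K^2=\sum_iw_ig(V_i)\le3n\sup_{[0,1]^d}|g| .
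\]
In contrast, \eqref{eq:kkt} gives $|g(V_i)|\le2ne^{-3L}$ whenever $r_{n,i}>0$.

Let $F$ be the Taylor polynomial of $e^{t^2|v|^2}g(v)$ of degree $l=\lceil20dL/\log n\rceil$. We have $l\log l\ge(10-o(1))L$. By (F1) and the Cauchy--Schwarz inequality, the truncation error on the cube is at most
\[
3n\Big(\sum_{j>l}\frac{(2dt^2)^j}{j!}\Big)^{1/2}\le e^{-3L}
\]
for large $n$. Hence $\sup_{[0,1]^d}|F|\ge e^{-2L}/(4n)$, and all samples with a positive weight lie in $E=\{v\in[0,1]^d:|F(v)|\le Cne^{-3L}\}$. By (F6),
\[
|E|\le4d\,(4Cn^2e^{-L})^{1/l}=O(n^{-1/(21d)}).
\]
Since $l^d=O(\sqrt n\log^dn)$, (F7) shows that whp every set of this form and volume contains $O(n^{1-1/(21d)})$ samples. Summing over the classes proves collapse, which excludes consistency because $r^*\ge q_0$.

Finally, let $p$ be the fraction of nonzero weights over all classes, and let $\bar r$ be the mean of all $n$ weights. Lemma~\ref{lem:weak} gives $\bar r\to1$ in probability. By convexity,
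\[
(1-p)\phi(0)+p\,\phi(\bar r/p)\ \le\ D_{\phi,n}(r_n)\ \le\ \phi(0)+\bar r\lim_{u\to\infty}\phi(u)/u .
\]
On collapse $p\to0$, and both sides tend to $\phi_{\max}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:constraint}}
\begin{proof}
\emph{A general lower bound.} Let $\hat r$ attain $C_n(f)$, and put $m_n=\min_{r\ge0}\MMD(r)$. On the event $C_n(f)\le D_\phi(f)+1$ we have $\MMD(\hat r)=O(1/a_n)\to0$. Apply Lemma~\ref{lem:weak} to the weights that equal $\hat r$ on this event and $r^*$ elsewhere. The tangent inequality for $\phi$ at $r^*$ gives $D_{\phi,n}(\hat r)\ge D_\phi(f)-o_P(1)$ on the event. Hence
\begin{equation}\label{eq:Cn}
C_n(f)\ge D_\phi(f)+\min\{1,a_nm_n\}-o_P(1),\qquad C_n(f)\ge a_nm_n .
\end{equation}

\emph{Mat\'ern kernel.} Take $2s-d>2\nu$. Then $T(R)$, $\Delta_-$ and $\Delta_+$ are all $O(R^{-2\nu})$. Use the weights $\tilde r$ of Lemma~\ref{lem:local} in every class. The decomposition $K=K_-+T\,\Id+W$ and \eqref{eq:W} give $\MMD(\tilde r)=O_P(n^{-1/2-\nu/d})$. Also $D_{\phi,n}(\tilde r)\le D_\phi(f)+C\zeta+o_P(1)$ for $\zeta\le q_0/2$. As $\zeta$ is arbitrary, $\chi_n\to0$ and \eqref{eq:Cn} imply $C_n(f)\to D_\phi(f)$.

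For the converse, fix a class and tile the cube by $\lceil R\rceil^d$ equal cells. Consider the cells that contain exactly one sample, where that sample lies in the concentric cell of half the side and its index is outside $S$. By McDiarmid's inequality, whp there are at least $cn$ such cells. Place in each of them a rescaled copy of a fixed smooth bump that equals $1$ on the inner cell, and let $g$ be the sum of these bumps. Whp $\sum_i(b_i-r_i)g(V_i)\ge cn$ for all $r$ supported on $S$. We have $\|g\|_{H^j}\le C_jR^j$ for integers $j\ge0$, and by interpolation for all real $j\ge0$. Thus (F1) gives
\[
m_n\ge cR^{-\nu-d/2}=cn^{-1/2-\nu/d}\quad\text{whp}.
\]
So $a_nm_n\ge c\chi_n$ whp, and \eqref{eq:Cn} proves the remaining claims.

\emph{Gaussian kernel.} If $\chi_n\to0$, choose $N=o(n^{1/(2d)})$ with $N\ge n^{1/(4d)}$ and $\chi_nn^{1/(2d)}=o(N)$. The weights of Lemma~\ref{lem:global} satisfy $a_n\MMD(\tilde r)\to0$ and $D_{\phi,n}(\tilde r)\to D_\phi(f)$ in probability. With \eqref{eq:Cn}, this gives $C_n(f)\to D_\phi(f)$.

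Otherwise, pass to a subsequence with $\inf\chi_n>0$. On $\mathcal A_n(\chi_n/2)$ we have $a_nm_n\ge\sqrt{a_n}/n\to\infty$. By Lemma~\ref{lem:corner}, the probability of this event has a positive lower limit, and it tends to one if $\chi_n\to\infty$.
\end{proof}

\end{document}
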